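\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\spn}{\operatorname{span}}

\title{Exactly Unbiased Estimators for the Vasicek Model Driven by Sub-fractional Brownian Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:} We ask whether the mean-reversion parameter of the Vasicek model driven by a sub-fractional Brownian motion with known Hurst index $H\in(0,1)$ can be estimated without bias from one path on $[0,1]$. Firstly, we consider the Euler form of the model with $n$ observations and unknown noise level. For $H=\frac12$ no unbiased estimator exists, whatever $n$ is. For every $H\ne\frac12$ an explicit rational function of the data is unbiased when $n\ge26$, and it has finite variance when $n\ge32$. Secondly, for large fixed $n$ we construct an unbiased estimator that attains the Cram\'er--Rao bound in the small-noise limit. Finally, for continuous observations we show that unbiased estimators exist for every sufficiently regular Gaussian noise outside an explicit four-parameter family. For sub-fractional and for fractional Brownian motion, an unbiased estimator with finite variance then exists if and only if $H\neq\frac12$.

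\vskip 2mm
\noindent\textbf{Keywords:} Vasicek model, sub-fractional Brownian motion, unbiased estimation, integration by parts, efficiency

\section{Introduction}

The model of Vasicek (1977),
\[
dX_t=(\mu+\theta X_t)\,dt+\sigma\,dB_t,
\]
with $B$ a Brownian motion, is the basic description of mean reversion. The usual estimators of $\theta$ are noticeably biased on short records. The study of this bias goes back to Hurwicz (1950). Tang and Chen (2009) and Yu (2012) derived expansions of it, and Phillips and Yu (2005) reduced it by the jackknife. Andrews (1993) obtained an exactly median-unbiased estimator of an autoregressive coefficient, and M\"uller and Wang (2019) computed nearly mean-unbiased ones numerically. Exact mean-unbiasedness is classical for sequential estimators (Liptser and Shiryaev (2001), Chapter 17), but these need a random and unbounded observation time.

To allow for memory, $B$ is often replaced by a fractional Brownian motion (fBm), as in Xiao and Yu (2019), or by the sub-fractional Brownian motion (sub-fBm) $S^H$ of Bojdecki et al. (2004), as in Xiao et al. (2018). The results for these models are asymptotic. If $\theta$ is known to be zero, the model is a linear regression. This case was treated by Kuang and Liu (2015), and Al-Harby et al. (2026) give its minimum variance unbiased estimators. Their theory does not extend to unknown $\theta$, because the regressor is then random and correlated with the noise.

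Zhang et al. (2020) studied the least squares estimator (LSE) for
\begin{equation}\label{sde}
dX_t=(\mu+\theta X_t)\,dt+\sigma\,dS^H_t,\qquad X_0=x_0,\quad 0\le t\le1,
\end{equation}
observed at the times $t_i=i/n$, as $n\to\infty$ and $\sigma\to0$. Their consistency argument and their simulations use the Euler model
\begin{equation}\label{euler}
X_{t_i}=X_{t_{i-1}}+\tfrac1n(\mu+\theta X_{t_{i-1}})+\sigma(S^H_{t_i}-S^H_{t_{i-1}}),\qquad i=1,\dots,n,
\end{equation}
and they present Monte Carlo averages as evidence that the LSE is unbiased.

This leads to the question of the present article: does $\theta$ have an exactly unbiased estimator at all? One might expect Brownian noise to be the easiest case. We show that it is the only impossible one in the sub-fractional family, both for \eqref{euler} with $n\ge26$ and, among estimators of finite variance, for a continuous record of \eqref{sde}. Moreover, unbiasedness in \eqref{euler} costs nothing to first order in $\sigma$ when $n$ is large. The discrete construction depends on the non-stationarity of the increments of $S^H$. To our knowledge, neither the negative nor the positive results have appeared before. Exact discrete samples of \eqref{sde} are covered only for $H=\frac12$.

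Several of our tools are borrowed. Unbiased estimation by integration by parts comes from Hudson (1978) and Stein (1981). Inverting a random Gram matrix, and controlling the inverse by a net argument, is standard in Malliavin calculus (Nualart (2006), Chapter 2). The first step of Lemma \ref{rank} is the displacement rank argument of Kailath et al. (1979). A degeneracy of the score at the unit root, related to \eqref{pde} below, is known for dynamic panels (Kruiniger (2013)).

Section 2 sets up the model. Section 3 decides when unbiased estimators exist for \eqref{euler}, and Section 4 constructs efficient ones. Section 5 treats continuous observations and general Gaussian noise.

\section{Preliminaries}

Throughout, $H\in(0,1)$ and $x_0$ are known. We realize the sub-fBm as $S^H_t=(B^H_t+B^H_{-t})/\sqrt2$, where $B^H$ is a two-sided fBm (Bojdecki et al. (2004)). In Sections 2--4, a function of the data is called \emph{unbiased} for $\theta$ if it is integrable with mean $\theta$ for all $(\mu,\theta,\sigma)\in\R^2\times(0,\infty)$, and similarly for $\mu$.

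Put
\[
Y_i=X_{t_i}-x_0,\qquad \rho=1+\frac\theta n,\qquad b=\frac{\mu+\theta x_0}{n},\qquad \varepsilon=\sigma n^{-H}.
\]
Since $(\mu,\theta)$ is an affine function of $(b,\rho)$, it is enough to estimate the latter. Let $Ly=(0,y_1,\dots,y_{n-1})^\top$ and $\one=(1,\dots,1)^\top$, and let $e_1,\dots,e_n$ be the standard basis of $\R^n$. Then \eqref{euler} reads
\begin{equation}\label{ar}
Y=b\one+\rho LY+\varepsilon\xi,\qquad \xi\sim N(0,\Sigma),\qquad \Sigma_{ij}=\gamma(i-j)-\gamma(i+j-1),
\end{equation}
where $\gamma(k)=\frac12(|k+1|^{2H}-2|k|^{2H}+|k-1|^{2H})$.

We need two facts about $\Sigma$. The spectral density of $\gamma$ is a positive multiple of $|1-e^{i\omega}|^2\sum_k|\omega+2\pi k|^{-1-2H}$, so it is at least $c|1-e^{i\omega}|^2$. Hence $q^\top\Sigma q\ge c\sum_{j=1}^n(q_j-q_{j+1})^2$, where $q_{n+1}=0$. Writing $|\cdot|$ for the Euclidean norm, we get
\begin{equation}\label{eig}
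q^\top\Sigma q\ge cn^{-2}|q|^2,\qquad |\Sigma q|\le2n|q|,
\end{equation}
with $c>0$ depending only on $H$. Next, for $k\ge1$ we have $\gamma(k)=H(2H-1)\int_{-1}^1(1-|u|)(k+u)^{2H-2}du$. Writing the power as a Laplace transform gives
\begin{equation}\label{mom}
\gamma(k)=\int_0^1x^km(x)\,dx\quad(k\ge1),\qquad m(x)=\frac{H(2H-1)}{\Gamma(2-2H)}\,\frac{(1-x)^2}{x^2|\log x|^{1+2H}}.
\end{equation}
For $H\ne\frac12$, the function $m$ has no zero in $(0,1)$.

Let $\langle u,v\rangle=u^\top\Sigma^{-1}v$, with norm $\|\cdot\|$. As $\det(I-\rho L)=1$, the density of $Y$ is
\[
\psi(y)=\mathrm{const}\cdot\varepsilon^{-n}e^{-Q(y)/(2\varepsilon^2)},\qquad Q(y)=\|y-\rho Ly-b\one\|^2 .
\]
Define a $5\times n$ matrix $A(y)$, free of the parameters, by
\[
A(y)h=\big(\langle h,y\rangle,\ \langle h,Ly\rangle+\langle Lh,y\rangle,\ \langle Lh,Ly\rangle,\ \langle h,\one\rangle,\ \langle Lh,\one\rangle\big)^\top .
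\]
The derivative of $Q$ in the direction $h$ is then
\begin{equation}\label{dQ}
dQ(h)=2\,(1,\,-\rho,\,\rho^2,\,-b,\,b\rho)\,A(y)h .
\end{equation}
Finally, let $V$ be a locally Lipschitz vector field on $\R^n$ whose derivative grows at most polynomially. From $\int\dv(\psi V)\,dy=0$ we obtain
\begin{equation}\label{stein}
dQ(V)\equiv0\quad\Longrightarrow\quad\E\dv V(Y)=0\quad\text{for every }\varepsilon>0.
\end{equation}

\section{The Existence of Unbiased Estimators}

At the points where $A=A(y)$ has rank five, put
\begin{equation}\label{Z}
Z(y)=A^\top(AA^\top)^{-1}\big(0,\ \langle e_n,y\rangle,\ \langle e_n,Ly\rangle,\ 0,\ \langle e_n,\one\rangle\big)^\top .
\end{equation}
This is a rational vector field that does not involve $\mu$, $\theta$ or $\sigma$.

\begin{theorem}\label{main}
(1) Let $H=\frac12$, let $n\ge1$, and let $O\subset\R^2$ be open and nonempty. No function of $X_{t_1},\dots,X_{t_n}$ is integrable with mean $\theta$ for all $(\mu,\theta)\in O$ and all $\sigma>0$. This holds both for \eqref{euler} and for exact samples of \eqref{sde}.

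(2) Let $H\ne\frac12$, let $p\ge1$ be an integer, and let $n\ge6p+20$. In the model \eqref{euler}, the estimators
\[
\tilde\theta=-n\big(1+\dv(y_nZ)(Y)\big),\qquad \tilde\mu=nY_1-x_0\tilde\theta
\]
are defined almost surely, have finite $p$-th moments, and are unbiased.
\end{theorem}

The proof rests on three lemmas and a proposition. In this section, constants may depend on $n$ and $H$.

\begin{lemma}\label{analytic}
Suppose that $T(Y)$ is integrable under \eqref{ar} for one value of $(b,\rho,H)$ and all $\varepsilon>0$. Then $\E T(Y)$ is finite and real analytic in $(b,\rho,\varepsilon,H)\in\R^2\times(0,\infty)\times(0,1)$, and it may be differentiated under the integral sign.
\end{lemma}

\begin{proof}
Taking $\varepsilon$ large shows that $\int|T(y)|e^{-a|y|^2}dy<\infty$ for every $a>0$. By dominated convergence, $\int T(y)\exp(\eta^\top y-y^\top Py)\,dy$ is holomorphic in the complex vector $\eta$ and the complex symmetric matrix $P$, as long as $\operatorname{Re}P$ is positive definite. The values of $\eta$, $P$ and the normalizing constant that correspond to $\psi$ are analytic in $(b,\rho,\varepsilon,H)$.
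\end{proof}

\begin{lemma}\label{rank}
Let $H\neq\frac12$, $r\ge1$ and $n\ge3r+5$. For every nonzero $a=(a_0,a_1,a_2)\in\R^3$, the matrix
\[
P_a=a_0\Sigma^{-1}+a_1(\Sigma^{-1}L+L^\top\Sigma^{-1})+a_2L^\top\Sigma^{-1}L
\]
has rank at least $r$.
\end{lemma}

\begin{proof}
If $a_0=a_1=0$, the rank is $n-1$. Otherwise, put
\[
\Sigma_a=a_0\Sigma+a_1(L\Sigma+\Sigma L^\top)+a_2L\Sigma L^\top=(a_0I+a_1L)\Sigma+(a_1I+a_2L)\Sigma L^\top .
\]
If $P_ay=0$, then $k=\Sigma^{-1}(a_1I+a_2L)y$ satisfies
\[
\Sigma k=(a_1I+a_2L)y,\qquad \Sigma L^\top k=-(a_0I+a_1L)y,
\]
and hence $\Sigma_ak=0$. One of the matrices $a_1I+a_2L$ and $a_0I+a_1L$ is invertible, so $k=0$ implies $y=0$. Therefore $\operatorname{rank}P_a\ge\operatorname{rank}\Sigma_a$.

For $2\le j\le i-2$, formulas \eqref{ar} and \eqref{mom} give
\[
(\Sigma_a)_{ij}=\int_0^1\big(x^{i-j-1}u(x)-x^{i+j-3}v(x)\big)m(x)\,dx,
\]
where $u=a_1+(a_0+a_2)x+a_1x^2$ and $v=a_2+2a_1x+a_0x^2$. Note that $v\ne0$. Suppose that the columns $j=2,\dots,r+1$ satisfy a nontrivial linear relation with coefficients $c_j$, and let
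\[
f(x)=u(x)\sum_jc_jx^{r+1-j}-v(x)\sum_jc_jx^{r-1+j}.
\]
The rows $i=r+2+l$ give $\int_0^1x^lf\,m\,dx=0$ for $1\le l\le2r+3$. Since $\deg f\le2r+2$, it follows that $\int_0^1xf^2m\,dx=0$, so $f=0$.

The first term of $f$ has degree at most $r+1$. If $c_j\neq0$ for some $j\ge3$, the second has degree at least $r+2$, which is impossible. So only $c_2$ is nonzero, and $u=x^2v$. This forces $a_1=a_0+a_2=0$. Then $u=0$ and hence $v=0$, a contradiction.
\end{proof}

The polynomial $v$ comes from the term $\gamma(i+j-1)$ in \eqref{ar}, that is, from the non-stationarity of the increments. For stationary increments the lemma fails, because $\Sigma-L\Sigma L^\top$ has rank at most two when $\Sigma$ is a Toeplitz matrix.

\begin{lemma}\label{sing}
Let $H\ne\frac12$ and $n\ge6p+20$, and let $\lambda(y)$ be the fifth singular value of $A(y/|y|)$. Then $\lambda^{-2p}$ is integrable on the unit sphere. On $\{\lambda>0\}$ we have
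\begin{equation}\label{Zb}
|Z|\le C\lambda^{-1},\qquad |y|\,|\nabla Z|\le C\lambda^{-2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $w_1=\Sigma^{-1}\one$ and $w_2=L^\top w_1$. If these vectors were dependent, nilpotency of $L^\top$ would give $L^\top w_1=0$. Then $w_1$ would be a multiple of $e_1$, and the first column of $\Sigma$ would be constant. But $\Sigma_{i1}=\int_0^1x^{i-1}(1-x)m\,dx$ is strictly monotone in $i\ge2$. So $w_1,w_2$ are independent. Let $\Pi$ be the Euclidean projection onto their orthogonal complement.

For $|y|=1$, put $\lambda_0(y)=\min_{|a|=1}|\Pi P_ay|$. For $a\in\R^3$ and $a'\in\R^2$, the vector
\[
A(y)^\top(a,a')=P_ay+a'_1w_1+a'_2w_2
\]
has norm at least $\lambda_0|a|$, and also at least $c|a'|-C|a|$. As $\lambda_0$ is bounded, this gives $\lambda\ge c\lambda_0$.

By Lemma \ref{rank} with $r=2p+5$, each $\Pi P_a$ with $|a|=1$ has rank at least $2p+3$. By compactness, its largest $2p+3$ singular values are bounded below uniformly in $a$. So the set $\{|y|=1:|\Pi P_ay|\le\delta\}$ has measure at most $C\delta^{2p+3}$. Take a $\delta$-net of the unit sphere of $\R^3$ with at most $C\delta^{-2}$ points. If $\lambda_0(y)\le\delta$, then $|\Pi P_ay|\le C\delta$ for some $a$ in the net. Thus $\{\lambda_0\le\delta\}$ has measure at most $C\delta^{2p+1}$, and $\lambda^{-2p}$ is integrable.

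On the unit sphere, the matrix $A^+=A^\top(AA^\top)^{-1}$ has norm $\lambda^{-1}$, and
\[
dA^+=-A^+(dA)A^++(I-A^+A)(dA)^\top(AA^\top)^{-1}.
\]
This proves \eqref{Zb} for $|y|=1$. Finally, $Z(y)$ is the shortest solution of five linear equations whose solution set does not change when $y$ is rescaled. So $Z$ is homogeneous of degree zero, and \eqref{Zb} holds in general.
\end{proof}

\begin{proposition}\label{ibp}
Let $H\ne\frac12$ and $n\ge6p+20$. Let $\Phi:\R^n\to\R$ be locally Lipschitz, with $\Phi(0)=0$ and $|\nabla\Phi|\le C(1+|y|)$. Then $\dv(\Phi Z)$ has a finite $p$-th moment under every nondegenerate Gaussian law, and for all $(b,\rho,\varepsilon)$,
\[
\E\dv(\Phi Z)(Y)=-\rho\,\E\,\partial_n\Phi(Y).
\]
\end{proposition}

\begin{proof}
By \eqref{Zb}, $|\dv(\Phi Z)|\le C(1+|y|)\lambda^{-2}$. The moment bound follows from Lemma \ref{sing} in polar coordinates.

Since $Le_n=0$, we have $Ae_n=(\langle e_n,y\rangle,\langle e_n,Ly\rangle,0,\langle e_n,\one\rangle,0)^\top$. So \eqref{dQ} and \eqref{Z} give
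\[
dQ(Z)=2\big(-\rho\langle e_n,y\rangle+\rho^2\langle e_n,Ly\rangle+b\rho\langle e_n,\one\rangle\big)=-\rho\,dQ(e_n).
\]
Let $\kappa_\delta=\min\{1,(\lambda/\delta-1)^+\}$. As $\lambda$ is Lipschitz on the unit sphere, \eqref{stein} applies to $V=\kappa_\delta\Phi\,(Z+\rho e_n)$. The part of $\dv V$ that contains $\nabla\kappa_\delta$ vanishes outside $\{\delta\le\lambda\le2\delta\}$, and for fixed $\rho$ it is at most $C(1+|y|)\lambda^{-2}$, uniformly in $\delta$. Let $\delta\to0$ and use dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(1) Here $\Sigma=I$. Put $z=y-Ly$. Then $\sum_iz_i=y_n$ and $2z^\top Ly=y_n^2-|z|^2$. Hence, at $(b,\rho)=(0,1)$,
\[
\frac{\partial_\rho\psi}{\psi}=\frac{y_n^2-|z|^2}{2\varepsilon^2},\qquad
\frac{\partial_b^2\psi}{\psi}=\frac{y_n^2}{\varepsilon^4}-\frac n{\varepsilon^2},\qquad
\frac{\varepsilon\,\partial_\varepsilon\psi}{\psi}=\frac{|z|^2}{\varepsilon^2}-n .
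\]
So the mean $F(b,\rho,\varepsilon)$ of any statistic as in Lemma \ref{analytic} satisfies
\begin{equation}\label{pde}
2\,\partial_\rho F=\varepsilon^2\partial_b^2F-\varepsilon\,\partial_\varepsilon F\qquad\text{at }(b,\rho)=(0,1).
\end{equation}
For \eqref{euler}, an estimator as in the statement would have $F=n(\rho-1)$ on an open set, and then everywhere by analyticity. This contradicts \eqref{pde}.

Exact samples of \eqref{sde} also satisfy \eqref{ar} with $\Sigma=I$, now with
\[
\rho=e^{\theta/n},\qquad b=(\mu+\theta x_0)\int_0^{1/n}e^{\theta u}du,\qquad\varepsilon^2=\sigma^2\int_0^{1/n}e^{2\theta u}du .
\]
We would get $F=n\log\rho$ for all $\rho>0$, which again contradicts \eqref{pde}.

(2) Proposition \ref{ibp} with $\Phi=y_n$ gives the moment bound and $\E\tilde\theta=n(\rho-1)=\theta$. Since $\E Y_1=b$, we also have $\E\tilde\mu=\mu$.
\end{proof}

The next corollary shows that knowledge of $H$ cannot be dropped. It applies in particular to the LSE.

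\begin{corollary}
In the model \eqref{euler}, let $T$ be a statistic that does not depend on $H$. The set of $H$ for which $T$ is unbiased for $\theta$ has no accumulation point in $(0,1)$.
\end{corollary}

\begin{proof}
Otherwise, by Lemma \ref{analytic}, $T$ would be unbiased for all $H$, including $H=\frac12$.
\end{proof}

\section{Asymptotic Distribution and Efficiency}

We now modify the construction so that the estimator agrees to first order in $\sigma$ with the maximum likelihood estimator $(\hat b,\hat\rho)$, which minimizes $Q$. Let $y^0=b(I-\rho L)^{-1}\one$ be the path without noise, and put
\[
\cM=\{y^0:\ b\ne0,\ 0\le\rho\le1.1\}.
\]
The matrix $A$ loses rank on $\cM$, because $dQ=0$ at $y^0$. Near $\cM$ we therefore need a smooth substitute for $Z$. The following lemma makes this possible.

\begin{lemma}\label{four}
Let $H\ne\frac12$. There is $n_0(H)\ge32$ such that, for $n\ge n_0(H)$ and $y^0\in\cM$, the four linear forms $\langle h,\one\rangle$, $\langle h,Ly^0\rangle$, $\langle Lh,\one\rangle$ and $\langle Lh,Ly^0\rangle$ in $h$ are linearly independent.
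\end{lemma}

\begin{proof}
Constants in this proof depend only on $H$. Let $E=\spn(\one,Ly^0)$. Every $f\in E$ has the form
\begin{equation}\label{Eform}
f_j=f_1+(f_2-f_1)(1+\rho+\dots+\rho^{j-2}),
\end{equation}
and satisfies the recurrence $f_{j+2}-(1+\rho)f_{j+1}+\rho f_j=0$.

If the forms are dependent, there is $k\ne0$ such that $f=\Sigma k$ and $f'=\Sigma L^\top k$ both lie in $E$. Put $q=k+L^\top k$. Then $q\ne0$ and $\Sigma q\in E$. Write $q(x)=\sum_jq_jx^{j-1}$. For $1\le i\le n-1$, formulas \eqref{ar} and \eqref{mom} give
\begin{align*}
f_{i+1}-f'_i&=k_1\big(\gamma(i)-\gamma(i+1)\big)+\sum_{j\ge2}k_j\big(\gamma(i+j-2)-\gamma(i+j)\big)\\
&=\sum_jq_j\big(\gamma(i+j-1)-\gamma(i+j)\big)=\int_0^1x^i(1-x)q(x)m(x)\,dx .
\end{align*}
The left side satisfies the recurrence for $1\le i\le n-3$. So the polynomial $w(x)=(x-1)(x-\rho)q(x)$, of degree at most $n+1$, is orthogonal to all polynomials of degree at most $n-4$ for the finite measure $d\nu=x(1-x)|m(x)|\,dx$.

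With $x=\cos^2(\phi/2)$ we have $x^j=4^{-j}\sum_{|l|\le j}\binom{2j}{j+l}\cos l\phi$, and $\cos l\phi$ is a polynomial of degree $|l|$ in $x$. For $n-3\le j\le n+1$, dropping the terms with $|l|\ge n-3$ changes $x^j$ by at most $Cn^44^{-n}$ on $[0,1]$. By orthogonality,
\[
\|w\|_{L^2(\nu)}\le Cn^44^{-n}|q|.
\]
The density of $\nu$ is bounded below on $[0.1,0.9]$. Expand $w$ on this interval in Legendre polynomials of $t=(x-0.5)/0.4$. By Laplace's integral formula, the $j$-th of them has modulus at most $(|t|+\sqrt{|t|^2+1})^j$ for complex $t$. On the circle $|x-0.5|=0.7$ we have $|t|=7/4$, and this bound is at most $3.8^j$. Hence
\[
|w(x)|\le Cn^5(0.95)^n|q|\qquad\text{for }|x-0.5|=0.7 .
\]
The points $1$ and $\rho$ are at distance at least $0.1$ from this circle. So the same bound holds for $q(x)$ on the circle and, by Cauchy's formula, for $q(x)$ and $q'(x)$ on $[0,1.1]$.

By \eqref{Eform}, $q^\top\Sigma q$ is a linear combination of $q(1)$ and the divided difference of $q(\cdot)$ at $1$ and $\rho$, with coefficients at most $2|\Sigma q|$ in modulus. Now \eqref{eig} gives $cn^{-2}|q|^2\le Cn^6(0.95)^n|q|^2$, which is false for large $n$.
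\end{proof}

Let $I_n$ be $n^{2H-2}$ times the Gram matrix of $\one$ and $x_0\one+Ly^0$ for $\langle\cdot,\cdot\rangle$. It is invertible exactly when $\mu+\theta x_0\ne0$. Differentiating $\log\psi$ twice shows that the Fisher information for $(\mu,\theta)$ is $\sigma^{-2}(I_n+O(\sigma^2))$. So the Cram\'er--Rao bound for the covariance of an unbiased estimator is $\sigma^2I_n^{-1}+O(\sigma^4)$.

\begin{theorem}\label{eff}
Let $H\ne\frac12$ and $n\ge n_0(H)$. In the model \eqref{euler} there is an estimator $(\mu^*,\theta^*)$ that is unbiased, has finite variance for all $(\mu,\theta,\sigma)$, and has the following property. If $-n\le\theta\le n/10$ and $\mu+\theta x_0\ne0$, then as $\sigma\to0$,
\[
\sigma^{-1}(\mu^*-\mu,\ \theta^*-\theta)\xrightarrow{\ d\ }N(0,I_n^{-1}),\qquad\sigma^{-2}\operatorname{Cov}(\mu^*,\theta^*)\to I_n^{-1}.
\]
\end{theorem}

\begin{proof}
We say that a function or vector field has \emph{degree} $j$ if it is multiplied by $c^j$ when $y$ is replaced by $cy$, for all real $c\ne0$. The set $\cM$ is the cone over a compact arc in the hyperplane $\{y_1=1\}$. Steps 1 and 2 take place in a small conic neighborhood of $\cM$.

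\emph{Step 1: coordinates.} Put
\[
\bar y=\frac{\langle y,\one\rangle}{\|\one\|^2},\qquad\bar x=\frac{\langle Ly,\one\rangle}{\|\one\|^2},\qquad s=\|Ly-\bar x\one\|^2,\qquad R=\|y-\hat\rho Ly-\hat b\one\|^2,
\]
and $\Delta=\hat\rho-\rho$. Then $s>0$, $\hat b=\bar y-\hat\rho\bar x$, and
\begin{equation}\label{Qsplit}
Q=R+s\Delta^2+\|\one\|^2(\bar y-\rho\bar x-b)^2 .
\end{equation}
For $y_1\ne0$, the vectors $\one,Ly,e_3,\dots,e_n$ form a basis. Orthonormalize it for $\langle\cdot,\cdot\rangle$, and let $z\in\R^{n-2}$ consist of the last $n-2$ coordinates of the residual $y-\hat\rho Ly-\hat b\one$. Then $R=|z|^2$, and $z=0$ on $\cM$.

At $y^0\in\cM$, the differential of $(\hat b,\hat\rho,z)$ sends $h$ to the coordinates of $h-\rho Lh$ in the basis made of $\one$, $Ly^0$ and the last $n-2$ orthonormal vectors. So $(\hat b,\hat\rho,z)$ are local coordinates near $\cM$. Define a vector field and a one-form by
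\[
U=\partial_{\hat\rho}-\bar x\,\partial_{\hat b},\qquad\omega=d\hat b+\bar x\,d\hat\rho=d\bar y-\hat\rho\,d\bar x .
\]
The field $U$ is smooth of degree one, with $dR(U)=\omega(U)=0$ and $d\hat\rho(U)=1$.

\emph{Step 2: a smooth field that annihilates $Q$.} Consider the four one-forms
\begin{equation}\label{forms}
ds,\qquad d\bar x,\qquad\omega-\frac{d\bar x(U)}{2s}\,dR,\qquad d\hat\rho-\frac{ds(U)}{4s^2}\,dR .
\end{equation}
On $\cM$ we have $dR=0$, and they span the same space as the forms of Lemma \ref{four}. So near $\cM$ their common kernel is a vector bundle of rank $n-4$, invariant under scaling. It is trivial over a contractible neighborhood of the arc. Hence it has a smooth nowhere vanishing section $D$ of degree one.

Let $\zeta=dR(D)$, which vanishes on $\{z=0\}$. On $\cM$ we have $d\hat b(D)=d\hat\rho(D)=0$, so $dz(D)\ne0$ and $d\zeta(D)=2|dz(D)|^2>0$. Thus, near $\cM$, the set $\{\zeta=0\}$ is a conic hypersurface that contains $\cM$ and is transversal to $D$.

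Let $g=1$ or $g=\bar x$, and let $j\in\{0,1\}$ be its degree. Along the flow of $D$, the problem
\[
\dv(fD)=-g,\qquad f=0\ \text{ on }\{\zeta=0\},
\]
is a linear ordinary differential equation. It has a smooth solution $f$ near $\cM$, which has degree $j$ by uniqueness. Put
\[
V_1=fD,\qquad\varphi=\frac{dR(V_1)}{2s}=\frac{f\zeta}{2s},\qquad V_0=\varphi U,\qquad V=V_0-\Delta V_1 .
\]
For every $\rho\in\R$,
\begin{align*}
d(R+s\Delta^2)(V)&=dR(V_0)+\Delta\big(2s\,d\hat\rho(V_0)-dR(V_1)\big)\\
&\qquad+\Delta^2\big(ds(V_0)-2s\,d\hat\rho(V_1)\big)-\Delta^3ds(V_1),\\
d(\bar y-\rho\bar x)(V)&=\omega(V_0)+\Delta\big(d\bar x(V_0)-\omega(V_1)\big)-\Delta^2d\bar x(V_1).
\end{align*}
Three of the seven coefficients vanish by the choice of $U$ and $\varphi$. The other four vanish because the forms \eqref{forms} annihilate $V_1$. By \eqref{Qsplit}, $dQ(V)=0$ for all $(b,\rho)\in\R^2$.

\emph{Step 3: gluing.} Let $\chi$ be smooth off the origin and of degree zero. We take it equal to one near $\cM$, and supported in the neighborhood above and in a cone $\{|y|\le C|y_1|\}$. Write $y=(y',y_n)$. On $\cM$ we have $y_n=y_1+(y_2/y_1-1)y_{n-1}$. So there is a function $\tau(y')$, smooth off the origin and of degree one, with $y_n=\tau(y')$ on $\cM$. Define
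\[
\Phi(y)=-\int_{\tau(y')}^{y_n}\big(g+\dv(\chi V_1)\big)(y',t)\,dt .
\]
This function vanishes near $\cM$, has degree $j+1$, and is smooth for $y'\ne0$. The contribution of $g$ is $-g\cdot(y_n-\tau)$, since $g$ depends only on $y'$. For $|y_n|>C|y'|$, the other contribution depends only on $y'$ and the sign of $y_n$. Hence $\Phi$ extends continuously to $\R^n$, with $|\nabla\Phi|\le C|y|^j$, and Proposition \ref{ibp} applies with $p=2$.

Define the statistic
\[
T_g=\dv\big(\chi\,(V_0-\hat\rho V_1)+\Phi Z\big).
\]
It has finite variance. Apply \eqref{stein} to $\chi V=\chi(V_0-\hat\rho V_1)+\rho\chi V_1$ and add the identity of Proposition \ref{ibp}. For all parameters we get
\[
\E T_g=-\rho\,\E\big(\dv(\chi V_1)+\partial_n\Phi\big)=\rho\,\E g .
\]
Since $\E\bar y=b+\rho\,\E\bar x$, the estimators $\rho^*=T_1$ and $b^*=\bar y-T_{\bar x}$ are unbiased. Put $\theta^*=n(\rho^*-1)$ and $\mu^*=nb^*-x_0\theta^*$.

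\emph{Step 4: small noise.} Near $\cM$, the statistic $T_g$ is smooth, and
\[
T_g=\hat\rho\,g+\dv(\varphi U)-d\hat\rho(V_1)=\hat\rho\,g+d\varphi(U)+\varphi\Big(\dv U-\frac{ds(U)}{2s}\Big).
\]
Both $f$ and $\zeta$ vanish on $\{z=0\}$, so $\varphi$ vanishes there to second order. So does $d\varphi(U)$, because $dz(U)=0$. Thus $(b^*,\rho^*)$ and $(\hat b,\hat\rho)$ have the same value and the same differential at each $y^0\in\cM$.

Now $Y-y^0=\varepsilon(I-\rho L)^{-1}\xi$. Outside a fixed neighborhood of $y^0$, and for $\varepsilon\le1$, we have $\psi(y)\le Ce^{-c/\varepsilon^2}e^{-c|y-y^0|^2}$. So this region contributes $O(e^{-c/\varepsilon^2})$ to second moments. Inside the neighborhood, Taylor's formula and Step 1 apply. Together they give
\[
\begin{pmatrix}b^*-b\\ \rho^*-\rho\end{pmatrix}=\varepsilon M_0^{-1}\begin{pmatrix}\langle\one,\xi\rangle\\ \langle Ly^0,\xi\rangle\end{pmatrix}+O(\varepsilon^2)\qquad\text{in }L^2,
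\]
where $M_0$ is the Gram matrix of $\one$ and $Ly^0$. The leading term has law $N(0,\varepsilon^2M_0^{-1})$. Returning to $(\mu,\theta)$ proves the theorem.
\end{proof}

For fixed $n$, the leading term of the LSE is the unweighted regression of the same noise on the same two vectors. By the Gauss--Markov theorem, its limiting covariance is at least $I_n^{-1}$. So, to first order, $(\mu^*,\theta^*)$ is at least as accurate as the LSE.

\section{Continuous Observations}

In this section we observe the whole path of
\[
X_t=x_0+\int_0^t(\mu+\theta X_u)\,du+\sigma G_t,\qquad0\le t\le1 .
\]
Here $G$ is a centered Gaussian process with $G_0=0$ and known covariance $K$. As is usual for a continuous record, $\sigma$ is known, and unbiasedness refers to all $(\mu,\theta)\in\R^2$. Write $Jf(t)=\int_0^tf(u)\,du$ and $\iota(t)=t$. We assume the following.

\begin{itemize}
\item[(A)] $G$ is a Gaussian element of a separable Banach space $\mathbb B$ that is continuously embedded in $C[0,1]$. Its Cameron--Martin space $\cH$ contains $\iota$, and $J$ maps $\mathbb B$ boundedly into $\cH$.
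\end{itemize}

\begin{theorem}\label{cont}
(1) Assume (A), and assume that $K$ is not of the form
\begin{equation}\label{exc}
K(s,t)=\int_0^{s\wedge t}e^{c_3u}\big(c_0+c_1(s+t-2u)+c_2(s-u)(t-u)\big)\,du
\end{equation}
with real constants $c_0,\dots,c_3$. Then, for every $p\ge1$, there are unbiased estimators of $\mu$ and $\theta$ with finite $p$-th moments at all parameter values.

(2) If $G$ is a sub-fBm or an fBm with index $H\in(0,1)$, then $\theta$ has an unbiased estimator with finite variance if and only if $H\ne\frac12$.
\end{theorem}

From now on, $\langle\cdot,\cdot\rangle$ and adjoints refer to $\cH$. This space contains all the functions $J^k\iota$, so it has infinite dimension. The embedding $\cH\subset\mathbb B$ is compact, so $J$ is compact on both spaces. It has no complex eigenvalue, so its spectrum is $\{0\}$. In particular, $J^*\iota$ is either zero or linearly independent of $\iota$. Put
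\[
W=\{\iota,J^*\iota\}^\perp,\qquad N_a=J+J^*-2aJ^*J\quad(a\in\R).
\]

\begin{lemma}\label{except}
Assume (A). If $N_aW=\{0\}$ for some $a$, then $K$ has the form \eqref{exc}. If $J^*\iota=0$, then $N_aW\not\subset\spn(\iota)$ for every $a$.
\end{lemma}

\begin{proof}
Suppose that $N_aW=\{0\}$. As $N_a$ is self-adjoint, its range lies in $\spn(\iota,J^*\iota)$. Let $U=I-2aJ$ and $N'=J+UJ^*$. Then $U$ is invertible and $UN_a=N'U$. So the range of $N'$ lies in $E=\spn(U\iota,UJ^*\iota)$. It follows that $J\iota=N'\iota-UJ^*\iota\in E$, and then that $\iota=U\iota+2aJ\iota\in E$. Hence $E$ is spanned by the functions $t$ and $t^2$.

The operator $N'=J+J^*-2aJJ^*$ is self-adjoint. So $P(s,t)=\langle N'K(s,\cdot),K(t,\cdot)\rangle$ is a linear combination of $st$, $st(s+t)$ and $s^2t^2$. Let $D(s,t)=\int_0^s\int_0^tK$. By the reproducing property, $P=\partial_sD+\partial_tD-2aD$. As $D$ vanishes on the axes,
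\[
D(s,t)=\int_0^{s\wedge t}e^{2au}P(s-u,t-u)\,du .
\]
Applying $\partial_s\partial_t$ gives \eqref{exc}.

Now suppose that $J^*\iota=0$ and $N_aW\subset\spn(\iota)$. Then $J\cH\subset W$, and $\langle h-aJh,Jh\rangle=\frac12\langle N_ah,h\rangle=0$ for $h\in W$. So $J(I-aJ)^{-1}$ is a compact skew-adjoint operator on $W$ without complex eigenvalues. This contradicts the spectral theorem.
\end{proof}

Put $Y=(X-x_0)/\sigma$ and $b=(\mu+\theta x_0)/\sigma$, so that $Y=b\iota+\theta JY+G$. For $k\in\cH$, let $\hat k$ be the associated measurable linear functional (Bogachev (1998), Section 2.10). It is linear on a Borel subspace of $\mathbb B$ that carries the law of $G$ and contains $\cH$. It equals $\langle k,\cdot\rangle$ on $\cH$, and the variables $\hat k(G)$ form a centered Gaussian family with covariance $\langle\cdot,\cdot\rangle$. Since $Y-G\in\cH$, the statistic $\Lambda(k)=\hat k(Y)$ is defined almost surely under every parameter. For $F=\Phi(\Lambda(k_1),\dots,\Lambda(k_l))$ and $h\in\cH$, write $\partial_hF=\sum_i\langle k_i,h\rangle\,\partial_i\Phi$.

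\begin{lemma}\label{cibp}
Assume (A). If $k_1,\dots,k_l$ are linearly independent, then $(\Lambda(k_i))_{i\le l}$ is a nondegenerate Gaussian vector. Fix $a\in\R$, and put
\[
\delta=\theta-a,\qquad M=(I-aJ)^*(I-aJ),\qquad \iota_1=J^*\iota,\qquad\iota_0=\iota-a\iota_1 .
\]
If $\Phi$ is $C^1$ with a gradient of polynomial growth, then for all $h\in\cH$,
\begin{equation}\label{cs}
\E\Big[F\big(\delta\Lambda(N_ah)-\delta^2\Lambda(J^*Jh)+b\langle h,\iota_0\rangle-b\delta\langle h,\iota_1\rangle\big)\Big]=\E\big[F\Lambda(Mh)-\partial_hF\big].
\end{equation}
\end{lemma}

\begin{proof}
The functional $y\mapsto\langle k,Jy\rangle$ is continuous on $\mathbb B$ and equals $\langle J^*k,\cdot\rangle$ on $\cH$. So $\langle k,JY\rangle=\Lambda(J^*k)$ almost surely. Applying $\hat k$ to the equation for $Y$ gives
\[
\hat k(G)=\Lambda\big((I-\theta J)^*k\big)-b\langle k,\iota\rangle .
\]
As $I-\theta J$ is invertible, this proves the first assertion. For $k=h-\theta Jh$, it also shows that $\operatorname{Cov}(\hat k(G),\Lambda(k_i))=\langle h,k_i\rangle$. Gaussian integration by parts then gives $\E[F\hat k(G)]=\E\,\partial_hF$. This is \eqref{cs}, because $(I-\theta J)^*(I-\theta J)=M-\delta N_a+\delta^2J^*J$ and $\langle k,\iota\rangle=\langle h,\iota_0-\delta\iota_1\rangle$.
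\end{proof}

\begin{proof}[Proof of Theorem \ref{cont}]
(1) By a \emph{polynomial} we mean a polynomial in finitely many $\Lambda(k)$, with coefficients free of the parameters. Below we choose a polynomial $\Omega\ge0$ with $\E\,\Omega^{-5p}<\infty$ for all parameters. We call a function of $(b,\theta)$ \emph{estimable} if it is the mean of a polynomial divided by a power of $\Omega$. No power above the fourth will occur, so all these statistics have finite $p$-th moments. To apply \eqref{cs} to such quotients, replace $\Omega$ by $\Omega+\eta$ and let $\eta\downarrow0$.

It is enough to show that
\begin{equation}\label{goal}
\theta\,\E F\ \text{ and }\ \theta^2\,\E F\ \text{ are estimable for every polynomial }F.
\end{equation}
Indeed, $F=1$ then gives $\theta$. For $b$, choose $h$ with $\langle h,\iota\rangle=1$ and $\langle h,J^*\iota\rangle=0$. Formula \eqref{cs} with $a=0$ and $F=1$ gives
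\[
b=\E\Lambda(h)-\theta\,\E\Lambda(N_0h)+\theta^2\,\E\Lambda(J^*Jh).
\]
So $b$ is estimable, and so is $\mu=\sigma b-\theta x_0$. To prove \eqref{goal}, fix an integer $r>20p+2$ and distinguish two cases.

\emph{Case 1: every $N_a$ has infinite rank.} The operator $J^*J$ is injective. So every nonzero combination of $N_0$ and $J^*J$ has infinite rank, also on $W$. By compactness of the unit circle of coefficients, there are $h_1,\dots,h_l\in W$ whose images under each such combination span a space of dimension at least $r$. Let $B$ be the $2\times l$ matrix with columns $(\Lambda(N_0h_i),-\Lambda(J^*Jh_i))^\top$, and let $\Omega=\det BB^\top$.

By Lemma \ref{cibp} and compactness, $\mathbf P(|B^\top v|\le2\eta)\le C\eta^r$ uniformly in unit vectors $v\in\R^2$. Using an $\eta^2$-net of the circle, we find that the second singular value of $B$ is at most $\eta$ with probability at most $C\eta^{r-2}+\mathbf P(|B|>1/\eta)$. The last term is a Gaussian tail, and $\Omega$ is at least the fourth power of this singular value. Hence $\E\,\Omega^{-5p}<\infty$.

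Given polynomials $F'$ and $F''$, let $(F_1,\dots,F_l)^\top=B^\top(BB^\top)^{-1}(F',F'')^\top$. Summing \eqref{cs} with $a=0$ over the pairs $(F_i,h_i)$ shows that $\theta\,\E F'+\theta^2\,\E F''$ is estimable. This is \eqref{goal}.

\emph{Case 2: some $N_a$ has finite rank.} We use this value of $a$ in \eqref{cs}. Choose independent $h_1,\dots,h_r\in W\cap\ker N_a$, and put $\Omega=\sum_i\Lambda(J^*Jh_i)^2$. By Lemma \ref{cibp}, $\E\,\Omega^{-5p}<\infty$. Summing \eqref{cs} over the pairs $(F\Lambda(J^*Jh_i)/\Omega,\,h_i)$ shows:
\begin{itemize}
\item[(i)] $\delta^2\,\E F$ is estimable if $F$ is a polynomial divided by $\Omega^j$ with $j\le2$. The resulting power of $\Omega$ is at most $j+2$.
\end{itemize}
By Lemma \ref{except}, there is $h\in W$ with $u=N_ah\ne0$, and if $\iota_1=0$ we may also assume $u\notin\spn(\iota)$. Let $F'$ be any polynomial multiple of $\Lambda(u)$. Formula \eqref{cs} for this $h$, together with (i), shows:
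\begin{itemize}
\item[(ii)] $\delta\,\E F'$ is estimable.
\end{itemize}
If $\iota_1\ne0$, then $\iota_0$ and $\iota_1$ are independent. Apply \eqref{cs} to $F'$, with $h$ running through a pair of vectors dual to them. By (i) and (ii):
\begin{itemize}
\item[(iii)] if $\iota_1\neq0$, then $b\,\E F'$ and $b\delta\,\E F'$ are estimable.
\end{itemize}
The power of $\Omega$ in (ii) and (iii) is at most two.

Now choose a new $h$ with $\langle h,u\rangle=1$. If $\iota_1=0$, take it in $W$, which is possible because $u\notin\spn(\iota)$. Apply \eqref{cs} to $F'$ and multiply by $\delta$:
\begin{align*}
\delta\,\E\,\partial_hF'={}&\delta\,\E[F'\Lambda(Mh)]-\delta^2\,\E[F'\Lambda(N_ah)]+\delta^2\cdot\delta\,\E[F'\Lambda(J^*Jh)]\\
&-\langle h,\iota_0\rangle\,b\delta\,\E F'+\langle h,\iota_1\rangle\,\delta^2\cdot b\,\E F' .
\end{align*}
The first three terms are estimable by (i) and (ii). The last two vanish if $\iota_1=0$, and otherwise they are estimable by (i) and (iii).

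Every polynomial $F$ is of the form $\partial_hF'$. To see this, write $F$ in terms of $\Lambda(u)$ and variables $\Lambda(k)$ with $k\perp h$, and integrate in $\Lambda(u)$ from zero. So $\delta\,\E F$ is estimable. Together with (i), this gives \eqref{goal}.

(2) We first check (A). Fix $\alpha$ with $\max(0,H-\frac12)<\alpha<\min(H,\frac12)$. Let $\mathbb B$ be the closure, in the $\alpha$-H\"older norm, of the smooth functions vanishing at zero. Both processes have their paths in $\mathbb B$.

For $f\in C^\alpha[0,1]$, let $\tilde f$ be its odd extension to $[-1,1]$, set equal to zero elsewhere. Then $\|\tilde f(\cdot+u)-\tilde f\|_{L^2}\le C\|f\|_{C^\alpha}|u|^\alpha$, so $\tilde f$ lies in the $L^2$-Sobolev spaces of all orders below $\alpha$. Its Fourier transform $\mathcal F\tilde f$ is also bounded. Hence
\[
\int_\R|\mathcal F\tilde f(\omega)|^2|\omega|^{2H-1}d\omega\le C\|f\|_{C^\alpha}^2 .
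\]
By the spectral representation of fBm, the left side is a constant multiple of the squared norm of $t\mapsto\int_0^t\tilde f$ in the Cameron--Martin space of the two-sided process $B^H$. This function is even and equals $Jf$ on $[0,1]$. Therefore $\|Jf\|_{\cH}\le C\|f\|_{C^\alpha}$, both for $B^H$ and for its even part $S^H$. Taking $f=1$ shows that $\iota\in\cH$. So (A) holds.

Under \eqref{exc}, the variance $K(t,t)$ extends to an entire function of $t$. For our two processes it is a positive multiple of $t^{2H}$. So part (1) applies whenever $H\ne\frac12$.

For $H=\frac12$, Girsanov's theorem gives the density of the law of $Y$ with respect to Wiener measure. It is $\exp(bY_1-b^2/2)$ when $\theta=0$, and $\exp\big(\frac\theta2(Y_1^2-1)-\frac{\theta^2}2\int_0^1Y_t^2dt\big)$ when $b=0$. Near the origin, the derivatives of these densities are dominated in $L^2$ of Wiener measure. So every statistic $T$ with finite variance satisfies
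\[
2\,\partial_\theta\E T=\E\big[T\,(Y_1^2-1)\big]=\partial_b^2\,\E T\qquad\text{at }(b,\theta)=(0,0).
\]
This rules out $\E T\equiv\theta$.
\end{proof}

\section*{\normalsize Conclusion and future work}

For the Vasicek model driven by sub-fBm, Theorems \ref{main} and \ref{cont} show that $H=\frac12$ is the only index at which $\theta$ cannot be estimated without bias. Theorem \ref{eff} shows that, for the other indices, unbiasedness is compatible with small-noise efficiency.

Three questions remain open. The thresholds $26$ and $32$ come from a crude rank bound, and we do not know the smallest possible sample sizes. Within the family \eqref{exc}, we have decided only the Brownian case. Finally, our method does not cover exact discrete samples of \eqref{sde} with $H\ne\frac12$, because the covariance of the innovations then depends on $\theta$ in a non-polynomial way.

\section*{\normalsize References}
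\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Al-Harby, A., Mliki, E., Al-Ohali, M. (2026). Exact maximum likelihood inference for drifted multi-sub-fractional Brownian motion at discrete observation. arXiv:2609.22617.

Andrews, D. W. K. (1993). Exactly median-unbiased estimation of first order autoregressive/unit root models. \emph{Econometrica} 61, 139--165.

Bogachev, V. I. (1998). \emph{Gaussian Measures}. American Mathematical Society.

Bojdecki, T., Gorostiza, L. G., Talarczyk, A. (2004). Sub-fractional Brownian motion and its relation to occupation times. \emph{Statist. Probab. Lett.} 69, 405--419.

Hudson, H. M. (1978). A natural identity for exponential families with applications in multiparameter estimation. \emph{Ann. Statist.} 6, 473--484.

Hurwicz, L. (1950). Least-squares bias in time series. In T. C. Koopmans (ed.), \emph{Statistical Inference in Dynamic Economic Models}. Wiley.

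Kailath, T., Kung, S.-Y., Morf, M. (1979). Displacement ranks of matrices and linear equations. \emph{J. Math. Anal. Appl.} 68, 395--407.

Kruiniger, H. (2013). Quasi ML estimation of the panel AR(1) model with arbitrary initial conditions. \emph{J. Econometrics} 173, 175--188.

Kuang, N., Liu, B. (2015). Parameter estimations for the sub-fractional Brownian motion with drift at discrete observation. \emph{Braz. J. Probab. Stat.} 29, 778--789.

Liptser, R. S., Shiryaev, A. N. (2001). \emph{Statistics of Random Processes II}, 2nd ed. Springer.

M\"uller, U. K., Wang, Y. (2019). Nearly weighted risk minimal unbiased estimation. \emph{J. Econometrics} 209, 18--34.

Nualart, D. (2006). \emph{The Malliavin Calculus and Related Topics}, 2nd ed. Springer.

Phillips, P. C. B., Yu, J. (2005). Jackknifing bond option prices. \emph{Rev. Financ. Stud.} 18, 707--742.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 9, 1135--1151.

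Tang, C. Y., Chen, S. X. (2009). Parameter estimation and bias correction for diffusion processes. \emph{J. Econometrics} 149, 65--81.

Vasicek, O. (1977). An equilibrium characterization of the term structure. \emph{J. Financ. Econ.} 5, 177--188.

Xiao, W., Yu, J. (2019). Asymptotic theory for estimating drift parameters in the fractional Vasicek model. \emph{Econometric Theory} 35, 198--231.

Xiao, W., Zhang, X., Zuo, Y. (2018). Least squares estimation for the drift parameters in the sub-fractional Vasicek processes. \emph{J. Statist. Plann. Inference} 197, 141--155.

Yu, J. (2012). Bias in the estimation of the mean reversion parameter in continuous time models. \emph{J. Econometrics} 169, 114--122.

Zhang, C., Guo, J., Ma, A., Peng, B. (2020). Least squares estimator for Vasicek model driven by sub-fractional Brownian processes from discrete observations. arXiv:2007.01460.

\endgroup
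\end{document}
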